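# A Short Derivation of the Deterministic Behavior of Large Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik, Louart, Couillet and Tamaazousti state that the mean and covariance of Softmax weights trained on concentrated data are given, up to $O(n^{-1/2})$, by a deterministic system of equations. Their statement is false as printed, as three examples show. We give a short, self-contained proof of the corrected theorem, with the original assumptions, norms and rate, for any number of classes. The proof includes existence and uniqueness for the deterministic system, which the original argument left as a conjecture. It rests on a first-order leave-one-out expansion, a variance bound and one quadratic inequality.

## 1 Introduction

The weights of a Softmax classifier solve a non-linear equation involving every training sample. When the dimension $p$ is comparable to the sample size $n$, each sample has an effect of order one on its own score. This dependence is the obstacle to computing the statistics of the weights.

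The article [SLCT21] studies this problem for concentrated data under a contraction hypothesis. It shows that the weights concentrate (its Theorems 4.3 and B.2) and gives equations for their mean and covariance (its Theorems 4.8 and B.4). The derivation refers to the long companion paper [LC20], treats the scores as Gaussian on heuristic grounds, and conjectures that the equations have a unique solution. Our conclusions are the following.

1. The concentration theorem holds as stated (Theorem 4.1).

2. **The theorem on the mean and covariance is false as printed** (Section 4.4). It needs three changes. The projection of the data on the mean weight must keep its true law, so universality fails in general. The covariance formula must be changed, even for Gaussian data. A branch of the equations must be specified.

3. With these changes, the theorem holds at the rate $n^{-1/2}$ under the original assumptions (Theorem 4.6). We add no convexity, smoothness, Poincaré or non-degeneracy hypothesis.

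4. Two observations make the proof short. A variance bound, immediate from concentration, shows that the fluctuation of a test score is nearly Gaussian. A single quadratic inequality then yields existence, uniqueness and stability for the equations. Apart from elementary facts, we quote only Brouwer's theorem and the classical bounds for the one-dimensional Stein equation.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the statements and the counterexamples. The proofs are given in full in the Supplementary Material.

## 2 Related Works

The leave-one-out method we use comes from [EKBB+13], and our Proposition 4.3 is essentially the expansion of [SLCT21, LC20]. Multi-class Gaussian mixtures were analyzed by approximate message passing in [LSG+21].

The failure of universality is known [ML25, YLTL26]. The corrected description of the score, as a projection of the data plus independent Gaussian noise, is due to these works. The first treats linear factor mixtures. The second treats concentrated data, through a heuristic extension of the Gaussian min–max theorem and a Gaussianity assumption on the estimator.

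The closest rigorous result is [ZLTL26], which proves the scalar form of the corrected equations by a Hamilton–Jacobi interpolation. It allows non-smooth penalties and needs no contraction. It assumes a Poincaré inequality, convex $C^4$ losses and non-degenerate covariances, and gives convergence of the mean and prediction variance without a rate. A central limit theorem for projections of the estimator is obtained in [Lou26] from second-order leave-one-out expansions. Our proof needs no interpolating model, no second-order expansion of the weights and no prior theorem on deterministic equivalents.

Our tools also have precedents. Lemma A.1 is close to the derivation of the Hanson–Wright inequality from concentration in [Ada15]. It replaces the Stein kernels that a Poincaré inequality provides [CFP19] and that [ZLTL26] uses. Normal approximation of inner products of independent log-concave vectors is studied in [JLV19, Liu26]. Comparing two coupled copies of a mean-field system goes back at least to [Bol14], and an $L^2$ treatment of such systems appears in [BK23]. The operator in Lemma B.3 is the replicon operator of spin glass theory; see [MZ26] for a matrix version.

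**Notation:** We set $\eta=n^{-1/2}$ and take $n$ large. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the Euclidean or spectral, Frobenius and nuclear norms. Constants, including those hidden in $\lesssim$, do not depend on $n,p$. For a random $Y$, we write $Y=O(s)$ if $(\mathbb E\|Y\|^q)^{1/q}\le C_qs$ for every $q\ge1$, uniformly in all indices. Such bounds can be added and multiplied. A vector $V\in\mathbb R^{pd}$ has blocks $V_a\in\mathbb R^p$, and a $pd\times pd$ matrix $A$ has $p\times p$ blocks $A_{ab}$.

## 3 Model setting

### 3.1 The Softmax classifier

The data $x_1,\dots,x_n\in\mathbb R^p$ belong to $k$ classes, with proportions $\gamma_\ell>0$, and $k(i)$ is the class of $x_i$. Put $\tilde x=I_d\otimes x$. For fixed maps $f_\ell:\mathbb R^d\to\mathbb R^d$, we study the solution $W\in\mathbb R^{pd}$ of

$$W=\Psi_X(W),\qquad \Psi_X(V)=\frac1n\sum_{i=1}^n\tilde x_i\,f_{k(i)}(\tilde x_i^\top V).\tag{1}$$

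The case $d=1$ covers Theorem 4.8 of [SLCT21], and $d=k$ covers its Theorem B.4. For the usual Softmax classifier with ridge parameters $\lambda_a$,
$$f_\ell(z)=\operatorname{diag}(\lambda)^{-1}\big(e_\ell-\operatorname{softmax}(z)\big).$$

### 3.2 Concentrated data

**Definition 1** (see [Led05])**.** We write $Y\propto\mathcal E_2(s)$ if $\mathbb P(|\varphi(Y)-\mathbb E\varphi(Y)|>t)\le Ce^{-ct^2/s^2}$ for all $1$-Lipschitz $\varphi$ and all $t>0$.

**Assumption 1.** The columns of $X=[x_1,\dots,x_n]$ are independent, with one law per class, and $X\propto\mathcal E_2(1)$ for the Frobenius norm.

Let $\mu_\ell$, $C_\ell$ and $S_\ell=C_\ell+\mu_\ell\mu_\ell^\top$ be the mean, covariance and second moment of class $\ell$.

**Assumption 2.** $p\lesssim n$ and $\|\mu_\ell\|\lesssim1$.

It follows that $u^\top x_i=O(\|u\|)$ for deterministic $u$, that $\|S_\ell\|\lesssim1$, and that $x_i=O(\sqrt n)$. We will use the $d\times d$ matrix of traces
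$$\tau_\ell(A)=\Big[\tfrac1n\operatorname{Tr}(C_\ell A_{ab})\Big]_{a,b}.$$
It satisfies $\|\tau_\ell(A)\|\lesssim\|A\|_*/n\lesssim\eta\|A\|_F$ and $n\operatorname{Tr}(\tau_\ell(A)B)=\operatorname{Tr}(A(B\otimes C_\ell))$.

## 4 Main results

### 4.1 Concentration of the weights

**Assumption 3.** There are constants $L,\varepsilon>0$ such that $\|df_\ell\|\le L$ everywhere and $\frac Ln\mathbb E\|XX^\top\|\le1-2\varepsilon$.

Replacing $(x_i,f_\ell,W)$ by $(\sqrt Lx_i,f_\ell/L,W/\sqrt L)$ preserves (1), so we take $L=1$. On the event $\mathcal A=\{\|X\|^2\le(1-\varepsilon)n\}$, the map $\Psi_X$ is a $(1-\varepsilon)$-contraction. Hence $W$ exists, is unique, and satisfies

$$\|V-W\|\le\varepsilon^{-1}\|\Psi_X(V)-V\|\qquad\text{for all }V.\tag{2}$$

Off $\mathcal A$, we define $W$, and the matrices $H,Q,T$ below, after replacing $X$ by its Frobenius projection on the convex set $\{\|X\|^2\le(1-\varepsilon)n\}$.

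**Theorem 4.1.** *Under Assumptions 1–3, $\mathbb P(\mathcal A^c)\le Ce^{-cn}$ and $\|W\|\lesssim1$. Moreover, $W\propto\mathcal E_2(\eta)$ and $(W\mid\mathcal A)\propto\mathcal E_2(\eta)$.*

Let $\mu_W$ and $C_W$ be the mean and covariance of $W$. Conditioning on $\mathcal A$ changes them by an exponentially small amount, so the results below hold with either convention. Note that $\|C_W\|\lesssim1/n$.

### 4.2 Dependence of the weights on one sample

**Assumption 4.** The second derivatives of the $f_\ell$ are bounded.

Assumptions 1–4 are in force from now on. We first express the contraction hypothesis in terms of the class statistics. Set $\rho_0=1-\varepsilon/2$, $\rho=1-\varepsilon/4$, and
$$T=\Big(I_p-\frac{XX^\top}{n\rho_0}\Big)^{-1},\qquad r_\ell=\frac1n\operatorname{Tr}(C_\ell\,\mathbb ET)+\frac\varepsilon4,\qquad\kappa_\ell=\frac1{\rho-r_\ell}.$$

**Lemma 4.2.** *We have $0<\kappa_\ell\lesssim1$. For a small constant $c_0>0$, the matrix $P=(1-c_0)I_p-\sum_\ell\gamma_\ell\kappa_\ell S_\ell$ satisfies $P\succeq c_0I_p$ and $\frac1n\operatorname{Tr}(C_\ell P^{-1})\le r_\ell$.*

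In particular $r_\ell<\rho<1$. Thus a $d\times d$ matrix $\Delta_\ell$ with $\|\Delta_\ell\|\le r_\ell$ defines, by contraction, a map $\xi_\ell$ with

$$\xi_\ell(z)=f_\ell(z+\Delta_\ell\xi_\ell(z)),\qquad d\xi_\ell(z)=(I-D\Delta_\ell)^{-1}D,\tag{3}$$

where $D=df_\ell(z+\Delta_\ell\xi_\ell(z))$. We have $\|d\xi_\ell\|\le\kappa_\ell$. The value $\xi_\ell(0)$ and the second derivatives of $\xi_\ell$ are bounded.

Next define
$$\zeta_i=f_{k(i)}(\tilde x_i^\top W),\quad D_i=df_{k(i)}(\tilde x_i^\top W),\quad H=\frac1n\sum_i\tilde x_iD_i\tilde x_i^\top,\quad Q=(I-H)^{-1}.$$
A subscript $-i$ means that $x_i$ is first replaced by $0$, so that the resulting object is independent of $x_i$. Put
$$z_i=\tilde x_i^\top W_{-i},\qquad Z_i=\tfrac1nQ_{-i}\tilde x_i,\qquad\Delta_\ell^\circ=\tau_\ell(\mathbb EQ).$$

**Proposition 4.3.** *We have $\|\Delta^\circ_\ell\|\le r_\ell$. Let $\xi_\ell^\circ$ be the corresponding map (3). For $\ell=k(i)$ and deterministic $A$ with $\|A\|\le1$,*

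$$W=W_{-i}+Z_i\zeta_i+O(1/n),\qquad\tilde x_i^\top AZ_i=\tau_\ell(A\,\mathbb EQ)+O(\eta),\tag{4}$$

$$\zeta_i=\xi^\circ_\ell(z_i)+O(\eta),\qquad\tfrac1nQ\tilde x_iD_i=Z_i\,d\xi_\ell^\circ(z_i)+O(1/n).\tag{5}$$

### 4.3 Mean and covariance of the weights

In an expression indexed by $\ell$, the letter $x$ now denotes a fresh sample of class $\ell$. Its score is $\tilde x^\top\mu_W+Y$, where $Y=\tilde x^\top(W-\mu_W)$. The first term need not be Gaussian, but the second nearly is.

**Proposition 4.4.** *Let $\Sigma=\mathbb E[YY^\top]$, and let $G\sim\mathcal N(0,\Sigma)$ be independent of $x$. Let $h(x,y)$ be real-valued with $h(x,0)\in L^2$. Derivatives are taken in $y$.*

*(i) If $\|\nabla^2h(x,y)\|\lesssim b(x)+\|y\|$ with $b(x)=O(1)$, then $\mathbb Eh(x,Y)-\mathbb Eh(x,G)=O(\eta)$.*

*(ii) If $\|\nabla^2h\|\lesssim1$, then $\|(\Sigma+\eta I)^{1/2}(\mathbb E\nabla h(x,Y)-\mathbb E\nabla h(x,G))\|\lesssim\eta$.*

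To matrices $B_\ell$ and $M_\ell\succeq0$ with $\|B_\ell\|\le\kappa_\ell$, associate

$$K=\sum_\ell\gamma_\ell B_\ell\otimes C_\ell,\quad\tilde C=\sum_\ell\gamma_\ell M_\ell\otimes C_\ell,\quad R=(I-K)^{-1},\quad\Gamma=\frac1nR\tilde CR^\top.\tag{6}$$

We show in Section A.2 that $R$ exists, with $\|R\|\le1/c_0$ and $\|\tau_\ell(R)\|\le r_\ell$.

**Proposition 4.5.** *Let $z_\ell^\circ=\tilde x^\top W$. Let $R^\circ,\Gamma^\circ$ be given by (6) with $B_\ell^\circ=\mathbb E\,d\xi_\ell^\circ(z_\ell^\circ)$ and $M_\ell^\circ=\mathbb E[\xi_\ell^\circ(z_\ell^\circ)\xi_\ell^\circ(z_\ell^\circ)^\top]$. Then*
$$\Big\|\mu_W-\sum_\ell\gamma_\ell\mathbb E[\tilde x\,\xi_\ell^\circ(z_\ell^\circ)]\Big\|+\max_\ell\|\Delta_\ell^\circ-\tau_\ell(R^\circ)\|+\|C_W-\Gamma^\circ\|_*\lesssim\eta.$$

The true statistics thus nearly solve a closed system. The main theorem says that they are near its solution.

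**Theorem 4.6 (Statistics of the weights).** *Under Assumptions 1–4 and for $n$ large, there is exactly one tuple $(m,(\Sigma_\ell),(\Delta_\ell))$, with $m\in\mathbb R^{pd}$, $\Sigma_\ell\succeq0$ and $\|\Delta_\ell\|\le r_\ell$, such that*

$$m=\sum_\ell\gamma_\ell\mathbb E[\tilde x\,\xi_\ell(\tilde z_\ell)],\qquad\Sigma_\ell=\tau_\ell(R\tilde CR^\top),\qquad\Delta_\ell=\tau_\ell(R),\tag{7}$$

*where:*

- *$\tilde z_\ell=\tilde x^\top m+G_\ell$, with $G_\ell\sim\mathcal N(0,\Sigma_\ell)$ independent of $x$;*
- *$\xi_\ell$ is given by (3);*
- *$R,\tilde C$ are given by (6) with $B_\ell=\mathbb E\,d\xi_\ell(\tilde z_\ell)$ and $M_\ell=\mathbb E[\xi_\ell(\tilde z_\ell)\xi_\ell(\tilde z_\ell)^\top]$.*

*This solution satisfies*
$$\|\mu_W-m\|\lesssim n^{-1/2},\qquad\Big\|C_W-\frac1nR\tilde CR^\top\Big\|_*\lesssim n^{-1/2}.$$
*For a fresh $x$ of class $\ell$ and any fixed $h$ with bounded Hessian, $|\mathbb Eh(\tilde x^\top W)-\mathbb Eh(\tilde z_\ell)|\lesssim n^{-1/2}$. This covers the first two moments of the score.*

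For a Gaussian mixture, $\tilde z_\ell$ is Gaussian. Integration by parts turns the first equation of (7) into $m=\tilde\mu+Km$, where $\tilde\mu=\sum_\ell\gamma_\ell\mathbb E[\xi_\ell(\tilde z_\ell)]\otimes\mu_\ell$. Hence $m=R\tilde\mu$, and for $d=1$,
$$\tilde z_\ell\sim\mathcal N\Big(\mu_\ell^\top R\tilde\mu,\ \tfrac1n\operatorname{Tr}(C_\ell R\tilde CR)+\tilde\mu^\top RC_\ell R\tilde\mu\Big).$$
These are the equations of [SLCT21, Theorem 4.8], except that $R\tilde CR$ replaces the solution of $R_2=\tilde C+KR_2K$.

### 4.4 Why the printed statement must be changed

The following examples have $k=d=1$ and satisfy all four assumptions. We do not rescale them to $L=1$.

**Means and covariances do not determine the weights.** Take logistic regression, $f(z)=1/(\lambda(1+e^z))$, and $x=(s,g)$ with $g\sim\mathcal N(0,I_{p-1})$. Let $s$ be independent of $g$, with mean and variance $1$, and either Gaussian or uniform. Both models are Lipschitz images of Gaussian vectors, with $\mu=e_1$ and $C=I_p$. For large $\lambda$ and all $p\le n$, Assumption 3 holds with $\varepsilon=1/4$.

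Let $u$ solve $u=\mathbb E[sf(us)]$. Then $u\sim1/(2\lambda)$ as $\lambda\to\infty$, and
$$\lambda u=\tfrac12-\tfrac u2+\tfrac1{48}\mathbb E[s^4]u^3+O(u^5).$$
Since $\mathbb E[s^4]$ is $10$ in one model and $44/5$ in the other, the two values of $u$ differ for a fixed large $\lambda$. The vector $\Psi_X(ue_1)$ has mean $ue_1$ and total variance at most $(p+1)/(n\lambda^2)$. By (2), $\|\mu_W-ue_1\|\lesssim\sqrt{p/n}$. If $p/n$ is a small positive constant, the two mean weights stay apart, whereas the printed theorem gives them the same approximation.

**The printed covariance is wrong for Gaussian data.** Take $x\sim\mathcal N(0,I_p)$, $p/n=c$ and $f(z)=1-\alpha z$, with $\alpha>0$ small. With $\hat S=XX^\top/n$, we have $W=(I+\alpha\hat S)^{-1}X\mathbf 1/n$ on $\mathcal A$. Averaging over the signs of the columns gives $\mu_W=0$ and
$$\operatorname{Tr}C_W=\tfrac1n\mathbb E\operatorname{Tr}\big(\hat S(I+\alpha\hat S)^{-2}\big)+o(1)=c-2\alpha c(1+c)+O(\alpha^2)+o(1).$$
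The printed system predicts $\operatorname{Tr}C_W=\sigma^2+o(1)$, where
$$K=\frac{-\alpha}{1+\alpha\delta},\qquad\delta=\frac c{1-K},\qquad\sigma^2=\frac{c(1+\alpha^2\sigma^2)}{(1+\alpha\delta)^2(1-K^2)}.$$
It has a solution with $\delta=c+O(\alpha)$ and $\sigma^2=c-2\alpha c^2+O(\alpha^2)$. The term $-2\alpha c$ is missing.

**Uniqueness requires a branch.** With the same data and $f(z)=-\alpha z$, both roots of $\alpha\delta^2+(1+\alpha-\alpha c)\delta-c=0$ solve the printed system, with $\sigma=0$. Our condition $\|\Delta_\ell\|\le r_\ell$ selects the usual root. Indeed, when $d=1$ and $f_\ell'\le0$, every solution with all $\Delta_\ell\ge0$ has $K\preceq0$, and hence $\Delta_\ell\le\frac1n\operatorname{Tr}C_\ell\le r_\ell$.

## 5 Concluding Remarks

Concentration makes the fluctuation of a score Gaussian, but not its projection on the mean weight. Once that projection is kept in the equations and the covariance is corrected, the description sought in [SLCT21] holds with the announced precision. Like the original statement, our theorem requires enough regularization for (1) to be a contraction.

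# Supplementary Material

**Outline:** Section A proves the statements that precede Theorem 4.6. Section B studies the deterministic system and proves the theorem.

## A Probabilistic estimates

### A.1 Concentration

*Proof of Theorem 4.1.* The function $\|X\|$ is $1$-Lipschitz and has mean at most $\sqrt{(1-2\varepsilon)n}$. This bounds $\mathbb P(\mathcal A^c)$. Taking $V=0$ in (2) gives $\|W\|\lesssim1$. If $X,X'$ both satisfy the bound defining $\mathcal A$, then (2) with $V=W(X')$ gives
$$\|W(X)-W(X')\|\le\varepsilon^{-1}\|\Psi_X(V)-\Psi_{X'}(V)\|\lesssim\eta\|X-X'\|_F.$$
Projection on a convex set is $1$-Lipschitz, so $W\propto\mathcal E_2(\eta)$. Conditioning on an event of probability at least $1/2$ at most doubles the tails, and moves the mean of a $1$-Lipschitz observation by $O(\eta)$. ∎

Below we use algebraic identities that hold on $\mathcal A$. The quantities being estimated are bounded by polynomials in $n$ and $\|X\|$, so $\mathcal A^c$ contributes an exponentially small amount to each moment.

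**Lemma A.1 (Variance bound).** *Let $V\propto\mathcal E_2(s)$ take values in a closed convex set on which $\nabla h$ is $\beta$-Lipschitz. Then*
$$h(V)-\mathbb Eh(V)=O\big(s\,\mathbb E\|\nabla h(V)\|+s^2\beta\big).$$

*Proof.* Let $h_0$ be a median of $h(V)$, and let $\delta$ be the distance from $V$ to $\{h\le h_0\}$ within the convex set. This distance is $1$-Lipschitz and vanishes with probability at least $1/2$, so $\delta=O(s)$. By Taylor's formula,
$$(h(V)-h_0)_+\le\|\nabla h(V)\|\,\delta+\beta\delta^2/2.$$
Concentration gives $\|\nabla h(V)\|=\mathbb E\|\nabla h(V)\|+O(\beta s)$. Apply the same argument to $-h$, then replace the median by the mean. ∎

In particular, for $x$ of class $\ell$ and deterministic $A$,

$$x^\top Ax-\operatorname{Tr}(S_\ell A)=O(\|A\|_F).\tag{8}$$

Let $\Phi(X)$ be a matrix that is bounded in spectral norm, is $O(1)$-Lipschitz for the Frobenius norms, and satisfies $\|\Phi-\Phi_{-i}\|_F=O(1)$. Then

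$$\tfrac1n\tilde x_i^\top\Phi_{-i}\tilde x_i=\tau_{k(i)}(\mathbb E\Phi)+O(\eta).\tag{9}$$

Indeed, (8) conditionally on $X_{-i}$ gives $\tau_{k(i)}(\Phi_{-i})+O(\eta)$. This equals $\tau_{k(i)}(\Phi)+O(\eta)$, and $\tau_{k(i)}(\Phi)$ is an $O(\eta)$-Lipschitz function of $X$.

### A.2 Leaving one sample out

*Proof of Lemma 4.2.* We have $I\preceq T\preceq(2/\varepsilon)I$. Let $\ell=k(i)$ and $q_i=x_i^\top T_{-i}x_i/n$. By (9), $\rho_0-q_i=\rho-r_\ell+O(\eta)$. On $\mathcal A$, the rank-one resolvent identity gives
$$(\rho_0-q_i)(\rho_0+x_i^\top Tx_i/n)=\rho_0^2.$$
So $\rho_0-q_i\gtrsim1$ there. Hence $0<\kappa_\ell\lesssim1$, and $(\rho_0-q_i)^{-1}=\kappa_\ell+O(\eta)$ on $\mathcal A$. The same identity gives
$$T-T_{-i}=\frac{T_{-i}x_ix_i^\top T_{-i}}{n(\rho_0-q_i)},\qquad T=I+\frac1n\sum_i\frac{x_ix_i^\top T_{-i}}{\rho_0-q_i}.$$
Test both formulas between deterministic unit vectors and take expectations. The first yields $\|\mathbb ET-\mathbb ET_{-i}\|\lesssim1/n$. The second then yields $(I-\sum_\ell\gamma_\ell\kappa_\ell S_\ell)\mathbb ET=I+O(\eta)$.

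Therefore $P=(\mathbb ET)^{-1}-c_0I+O(\eta)$. For small $c_0$, this gives $P\succeq c_0I$ and $\|P^{-1}-\mathbb ET\|\lesssim c_0+\eta$, which proves the trace bound. ∎

We will use a fact from linear algebra. For $P_0\succ0$,

$$\tfrac12(N+N^\top)\succeq I\otimes P_0\ \Longrightarrow\ \|N^{-1}\|\le\|P_0^{-1}\|,\quad\|\tau_\ell(N^{-1})\|\le\tfrac1n\operatorname{Tr}(C_\ell P_0^{-1}).\tag{10}$$

Indeed, $(I\otimes P_0)^{-1/2}N(I\otimes P_0)^{-1/2}$ has symmetric part at least $I$, so its inverse has norm at most $1$. This gives the first bound. It also gives $|(u\otimes y)^\top N^{-1}(v\otimes y)|\le y^\top P_0^{-1}y$ for unit $u,v$. Summing over the columns $y$ of $C_\ell^{1/2}$ gives the second.

Taking $N=I-K$ and $P_0=P$ proves the bounds stated after (6).

*Proof of Proposition 4.3.* Taking $N=I-H$ and $P_0=T^{-1}$ in (10) gives $\|\Delta^\circ_\ell\|\le r_\ell$.

By independence, $z_i=O(1)$ and $\tilde x_j^\top Z_i=O(\eta)$ for $j\ne i$. Taking $V=W_{-i}$ in (2) gives $W-W_{-i}=O(\eta)$, and therefore $\zeta_i=O(1)$.

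The vector $W$ is also the fixed point of the contraction $V\mapsto\Psi_{X_{-i}}(V)+\tilde x_i\zeta_i/n$. At $V=W_{-i}+Z_i\zeta_i$, the linear part of the residual vanishes, because $(I-H_{-i})Z_i=\tilde x_i/n$. The Taylor remainder has norm
$$\lesssim\eta\Big(\sum_{j\ne i}\|\tilde x_j^\top Z_i\zeta_i\|^4\Big)^{1/2}=O(1/n).$$
This proves the first part of (4).

It follows that $D_j'=D_j-df_{k(j)}(\tilde x_j^\top W_{-i})=O(\eta)$ for $j\ne i$. Since

$$H-H_{-i}=\frac1n\tilde x_iD_i\tilde x_i^\top+\frac1n\sum_{j\ne i}\tilde x_jD_j'\tilde x_j^\top,\tag{11}$$

we get $\|Q-Q_{-i}\|_F=O(1)$. The vector of all training scores is $O(1)$-Lipschitz in $X$. Hence so are $(D_j)_j$, $H$ and $Q$, in Frobenius norm. Now (9) with $\Phi=AQ$ proves the second part of (4).

By (4), the vector $z_i'=\tilde x_i^\top W-\Delta_\ell^\circ\zeta_i$ equals $z_i+O(\eta)$. By (3), we have exactly
$$\zeta_i=\xi_\ell^\circ(z_i'),\qquad(I-D_i\Delta_\ell^\circ)^{-1}D_i=d\xi_\ell^\circ(z_i').$$
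This proves the first part of (5).

Finally, multiply (11) by $Z_i$. The sum contributes at most $\eta(\sum_{j\ne i}\|D_j'\tilde x_j^\top Z_i\|^2)^{1/2}=O(1/n)$. Thus
$$(I-H)Z_i=\tfrac1n\tilde x_i(I-D_i\Delta_\ell^\circ)+O(1/n).$$
Multiply by $Q$ on the left and by $d\xi_\ell^\circ(z_i')$ on the right. Since $Z_i=O(\eta)$, the second part of (5) follows. ∎

### A.3 Gaussian fluctuation of the score

Fix a class and drop its index. Put $U=W-\mu_W$, so that $Y=\tilde x^\top U$ and $\Sigma_{ab}=\mathbb E[U_a^\top SU_b]$. We use only that $U$ is centered, lies in a ball of bounded radius, and satisfies $U\propto\mathcal E_2(\eta)$.

Write $\nu$ for any function $b(x)+C\|y\|$ with $1\le b(x)=O(1)$, and $\operatorname{sd}$ for the standard deviation. By mollification, test functions may be assumed smooth in $y$.

**Lemma A.2 (Linearization).** *Suppose that $\varphi(x,0)\in L^2$, $\|\nabla\varphi\|\le\alpha\nu$ and $\|\nabla^2\varphi\|\le\beta\nu$. Set*
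$$F(u)=\mathbb E_x[x\,\varphi(x,\tilde x^\top u)]-\sum_b\mathbb E[\partial_b\varphi(x,Y)]\,Su_b.$$
*In an orthonormal eigenbasis of $S$, with eigenvalues $s_j$,*
$$\operatorname{sd}F_j(U)\lesssim\eta\alpha_j+\eta^2\beta\sqrt{s_j},\qquad\text{where }\sum_j\alpha_j^2\lesssim\alpha^2.$$

*Proof.* Let $\psi(u)=\mathbb E_x\nabla\varphi(x,\tilde x^\top u)$. The Jacobian of $F$ in $u_b$ is
$$N_b(u)+\big(\psi_b(u)-\mathbb E\psi_b(U)\big)S,\qquad N_b(u)=\mathbb E_x[(xx^\top-S)\,\partial_b\varphi].$$
By (8) and Cauchy–Schwarz, $|\operatorname{Tr}(AN_b)|\lesssim\alpha\|A\|_F$ on the ball, so $\|N_b\|_F\lesssim\alpha$. Let $\alpha_j^2$ be the sum over $b$ of the expected squared norm of row $j$ of $N_b(U)$.

On the ball, $\psi$ is $O(\beta)$-Lipschitz, so $\psi(U)-\mathbb E\psi(U)=O(\beta\eta)$. Hence $\mathbb E\|\nabla F_j(U)\|\lesssim\alpha_j+\beta\eta s_j$.

The $j$th coordinate of $x$ has second moment $s_j$. Testing the Hessian on two unit vectors and using Cauchy–Schwarz therefore gives $\|\nabla^2F_j\|\lesssim\beta\sqrt{s_j}$. Apply Lemma A.1, with $s_j\lesssim\sqrt{s_j}$. ∎

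*Proof of Proposition 4.4.* Rotate $\mathbb R^d$ so that $\Sigma=\operatorname{diag}(\sigma_a^2)$. Then
$$\mathbb E[Y_a\varphi-\sigma_a^2\partial_a\varphi]=\mathbb E[U_a^\top F(U)].$$
We have $\sum_j\operatorname{Var}U_{aj}\lesssim1$ and $\sum_js_j\operatorname{Var}U_{aj}=\sigma_a^2$. By Lemma A.2 and Cauchy–Schwarz, the right side is $O(\eta\alpha+\eta^2\beta\sqrt p\,\sigma_a)$. Hence

$$\|\nabla\varphi\|+\sigma_a\|\nabla^2\varphi\|\lesssim\nu\quad\Longrightarrow\quad\mathbb E[\sigma_a^2\partial_a\varphi(x,Y)-Y_a\varphi(x,Y)]=O(\eta).\tag{12}$$

Let $g\sim\mathcal N(0,1)$, and let $\Pi_ah$ be the average of $h$ when $y_a$ is replaced by $\sigma_ag$. If $\sigma_a=0$, this does not change $h(x,Y)$. Suppose $\sigma_a>0$.

(i) Displaying only the variable $y_a$, set
$$\varphi(y_a)=-\int_0^1\mathbb E_g\,\partial_ah\big(sy_a+\sqrt{1-s^2}\,\sigma_ag\big)\,ds.$$
Differentiating $\mathbb E_gh(sy_a+\sqrt{1-s^2}\sigma_ag)$ in $s$ shows that $\sigma_a^2\partial_a\varphi-y_a\varphi=h-\Pi_ah$.

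Clearly $\|\nabla\varphi\|\lesssim\nu$. Gaussian integration by parts trades $\partial_a$ for the factor $g/(\sigma_a\sqrt{1-s^2})$, which is integrable in $s$. This gives $\sigma_a\|\nabla^2\varphi\|\lesssim\nu$.

By (12), $\mathbb Eh(x,Y)=\mathbb E\,\Pi_ah(x,Y)+O(\eta)$. The function $\Pi_ah$ satisfies the same hypothesis as $h$, so we may repeat this for $a=1,\dots,d$.

(ii) Let $\mathcal Sv$ be the bounded solution of $(\mathcal Sv)'(u)-u\,\mathcal Sv(u)=v(u)-\mathbb Ev(g)$. The classical bounds [CGS11, Lemma 2.4] are
$$\|\mathcal Sv\|_\infty+\|(\mathcal Sv)'\|_\infty\lesssim\min(\|v\|_\infty,\|v'\|_\infty),\qquad\|(\mathcal Sv)''\|_\infty\lesssim\|v'\|_\infty.$$
We also have $\|\mathcal S(q')\|_\infty\lesssim\|q\|_\infty$. For $u\le0$, this follows by integrating by parts in
$$\mathcal S(q')(u)=\int_0^\infty\big(q'(u-s)-\mathbb E[gq(g)]\big)e^{us-s^2/2}\,ds,$$
and the case $u\ge0$ is symmetric.

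Take $v(u)=\frac d{du}h(\sigma_au)$ and $\varphi=\sigma_a^{-1}(\mathcal Sv)(y_a/\sigma_a)$, with the other variables as parameters. For $b,b'\ne a$, we have $|v'|\lesssim\sigma_a^2$ and $|\partial_bv|\lesssim\sigma_a$, and $\partial_b\partial_{b'}v$ is the $u$-derivative of a function bounded by a constant. The bounds above give $\|\nabla\varphi\|+\sigma_a\|\nabla^2\varphi\|\lesssim1$.

By (12), we may replace $\sigma_a\partial_ah$ by $\Pi_a(\sigma_a\partial_ah)=\mathbb E_g[g\,h(\sigma_ag)]$, at cost $O(\eta)$. This function has bounded Hessian, so (i) gives
$$\sigma_a\,|\mathbb E\partial_ah(x,Y)-\mathbb E\partial_ah(x,G)|\lesssim\eta.$$
For any $\sigma_a\ge0$, the same bound holds with $\sqrt\eta$ in place of $\sigma_a$. To see this, write $\sqrt\eta\,\partial_ah=h(\cdot+\sqrt\eta\,e_a)-h+O(\eta)$ and apply (i). The two bounds prove (ii). ∎

### A.4 Proof of Proposition 4.5

We write $K,\tilde C,R$ for the matrices (6) built from $B^\circ,M^\circ$. The pair $(x_i,W_{-i})$ has the law of $(x,W_{-i})$. Also, $\tilde x^\top A(W-W_{-i})=O(\eta)$ for deterministic $\|A\|\le1$. In the expectations below we may therefore replace $(x_i,W_{-i})$ by $(x,W)$, at cost $O(\eta)$.

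*Mean.* Test $W=\frac1n\sum_i\tilde x_i\zeta_i$ against a deterministic unit vector, take expectations and use the first part of (5).

*Resolvent.* Insert the second part of (5) in $Q=I+QH$. For $\|A\|\le1$,
$$\operatorname{Tr}(AQ)=\operatorname{Tr}A+\sum_i\operatorname{Tr}\big(\tilde x_i^\top AZ_i\,d\xi^\circ_{k(i)}(z_i)\big)+O(\sqrt n).$$
By (4), the sum has expectation $\operatorname{Tr}(A\,\mathbb EQ\,K)+O(\sqrt n)$. Taking the supremum over $A$ and multiplying by $R$ gives $\|\mathbb EQ-R\|_*\lesssim\sqrt n$. Hence $\Delta_\ell^\circ=\tau_\ell(R)+O(\eta)$.

*Covariance.* We have $\operatorname{Tr}(AC_W)=\frac1n\sum_i\mathbb E[\zeta_i^\top\tilde x_i^\top AU]$. Substitute $U=(W_{-i}-\mu_W)+Z_i\zeta_i+O(1/n)$. Since $\tilde x_i^\top A(W_{-i}-\mu_W)=O(1)$, equations (4) and (5) give
$$\operatorname{Tr}(AC_W)=\sum_\ell\gamma_\ell\,\mathbb E[\xi_\ell^\circ(z_\ell^\circ)^\top\tilde x^\top AU]+\tfrac1n\operatorname{Tr}(A\,\mathbb EQ\,\tilde C)+O(\eta).$$
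Sum the variances in Lemma A.2. This shows that $\mathbb E_x[\tilde x\,\xi_\ell^\circ(z_\ell^\circ)]-(B_\ell^\circ\otimes S_\ell)U$ is within $O(\eta)$ of a constant in $L^2$. Since $U$ is centered, the $\ell$th expectation equals $\operatorname{Tr}(AC_W(B^\circ_\ell\otimes S_\ell)^\top)+O(\eta)$.

Replacing $S_\ell$ by $C_\ell$ costs $O(\|C_W\|)=O(1/n)$, and replacing $\mathbb EQ$ by $R$ costs $O(\eta)$. Therefore $\|C_W(I-K^\top)-\frac1nR\tilde C\|_*\lesssim\eta$. Multiply on the right by $R^\top$. ∎

## B The deterministic system

### B.1 One inequality

In this subsection and in Lemma B.3, the output dimension may be $d$ or $2d$. A *configuration* consists, for each class, of a matrix $B_\ell$ and a random triple $(x,G_\ell,\zeta_\ell)$ such that:

- $x$ has the law of class $\ell$, and $G_\ell\sim\mathcal N(0,\Sigma_\ell)$ is independent of $x$;
- $\zeta_\ell\in L^2$, $\ \mathbb E[\zeta_\ell G_\ell^\top]=B_\ell\Sigma_\ell$ and $\|B_\ell\|\le\kappa_\ell$.

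Apply (6) with $M_\ell=\mathbb E[\zeta_\ell\zeta_\ell^\top]$, and define
$$m=\sum_\ell\gamma_\ell\mathbb E[\tilde x\zeta_\ell],\quad\Delta_\ell=\tau_\ell(R),\quad\Sigma_\ell'=n\tau_\ell(\Gamma),\quad t_\ell=\tilde x^\top m+G_\ell+\Delta_\ell\zeta_\ell.$$
Write $\|t\|_\gamma^2=\sum_\ell\gamma_\ell\mathbb E\|t_\ell\|^2$, with inner product $\langle\cdot,\cdot\rangle_\gamma$. We call $E_\ell=\Sigma_\ell-\Sigma_\ell'$ the *excess* and, in dimension $d$, we call $\|\zeta-f(t)\|_\gamma$ the *residual*. By Gaussian integration by parts, a solution of (7) gives a configuration with $\zeta_\ell=\xi_\ell(\tilde z_\ell)$. Its excess and residual vanish.

**Lemma B.1.** *Let $V\sim\mathcal N(0,\Gamma)$. For a vector $v$, write $V_v=\sum_av_aV_a$ and $m_v=\sum_av_am_a$. Every configuration satisfies*

$$c_0\big(\|m_v\|^2+\mathbb E\|V_v\|^2\big)+\sum_\ell\gamma_\ell\,\mathbb E\Big[\frac{(v^\top t_\ell)^2}\rho-(v^\top\zeta_\ell)(v^\top t_\ell)\Big]\le\sum_\ell\gamma_\ell\,v^\top(\kappa_\ell I-B_\ell)E_\ell\,v.\tag{13}$$

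*This remains true if $m$ is multiplied by some $s\in(0,1]$, both in (13) and in the definition of $t_\ell$.*

*Proof.* Take independent vectors $h^\ell\sim\mathcal N(0,\frac{\gamma_\ell}nM_\ell\otimes C_\ell)$. Put $V^\ell=Rh^\ell$ and $V=\sum_\ell V^\ell$. For all $v,v'$,

$$\mathbb E\langle V^\ell_v,h^\ell_{v'}\rangle=\gamma_\ell\,v^\top\Delta_\ell M_\ell v'.\tag{14}$$

Let $y_\ell=v^\top\Delta_\ell\zeta_\ell$. The identity $V=KV+\sum_\ell h^\ell$ and (14) give

$$\mathbb E\|V_v\|^2=\sum_\ell\gamma_\ell\big(v^\top B_\ell\Sigma_\ell'v+\mathbb E[(v^\top\zeta_\ell)y_\ell]\big).\tag{15}$$

Now take $v'=\Delta_\ell^\top v$ in (14), and apply Cauchy–Schwarz with the weights $P$ and $P^{-1}$. By Lemma 4.2,
$$(\gamma_\ell\mathbb Ey_\ell^2)^2\le\mathbb E\langle V^\ell_v,PV^\ell_v\rangle\cdot r_\ell\,\gamma_\ell\mathbb Ey_\ell^2.$$
Hence $\sum_\ell\gamma_\ell\mathbb Ey_\ell^2/r_\ell\le\mathbb E\langle V_v,PV_v\rangle$. Since $I=c_0I+P+\sum_\ell\gamma_\ell\kappa_\ell S_\ell$ and $C_\ell\preceq S_\ell$, we obtain
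$$c_0\mathbb E\|V_v\|^2+\sum_\ell\gamma_\ell\big(\kappa_\ell v^\top\Sigma_\ell'v+\mathbb Ey_\ell^2/r_\ell\big)\le\mathbb E\|V_v\|^2.$$
The same decomposition of $I$ gives, for every $s\in(0,1]$,
$$c_0\|m_v\|^2+\sum_\ell\gamma_\ell\kappa_\ell\,\mathbb E(x^\top m_v)^2\le\|m_v\|^2\le\sum_\ell\gamma_\ell\,\mathbb E[(v^\top\zeta_\ell)(x^\top m_v)].$$

Set $u_\ell=x^\top m_v+v^\top G_\ell$. Add the last two inequalities, and use (15) and $\mathbb E[\zeta_\ell G_\ell^\top]=B_\ell\Sigma_\ell$. The result is (13), with $\kappa_\ell u_\ell^2+y_\ell^2/r_\ell$ in place of $(v^\top t_\ell)^2/\rho$. Finally, $v^\top t_\ell=u_\ell+y_\ell$ and $\kappa_\ell^{-1}+r_\ell=\rho$, so
$$(v^\top t_\ell)^2\le\rho\,(\kappa_\ell u_\ell^2+y_\ell^2/r_\ell).\qquad∎$$

### B.2 Two consequences

**Lemma B.2 (Comparison).** *Consider two configurations, the second marked by bars, with the same excess $E_\ell\succeq0$. Let $\delta$ be the sum of their residuals. They can be coupled so that*
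$$\|t-\bar t\|_\gamma+\|m-\bar m\|\lesssim\delta,\qquad\|\Gamma-\bar\Gamma\|_*\lesssim\delta\,(\operatorname{Tr}\Gamma+\operatorname{Tr}\bar\Gamma)^{1/2}.$$

*Proof.* Choose matrices $\boldsymbol\Sigma_\ell\succeq0$ with diagonal blocks $\Sigma_\ell,\bar\Sigma_\ell$. Draw a common $x$ and an independent $(G_\ell,\bar G_\ell)\sim\mathcal N(0,\boldsymbol\Sigma_\ell)$. Then draw $\zeta_\ell$ from its law given $(x,G_\ell)$, and $\bar\zeta_\ell$ from its law given $(x,\bar G_\ell)$.

Since $\mathbb E[\bar G_\ell\mid G_\ell]$ is linear, $\mathbb E[\zeta_\ell\bar G_\ell^\top]=B_\ell\mathbb E[G_\ell\bar G_\ell^\top]$, and symmetrically. We thus obtain a configuration of dimension $2d$, with $\boldsymbol B_\ell=\operatorname{diag}(B_\ell,\bar B_\ell)$. Its matrix $\boldsymbol R$ is block diagonal. So its vectors are $(m,\bar m)$, $(t,\bar t)$ and $(V,\bar V)$, and $\boldsymbol\Sigma_\ell'$ has diagonal blocks $\Sigma_\ell',\bar\Sigma_\ell'$.

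Let $v_a=(e_a,-e_a)$. Among the compact set of admissible families $\boldsymbol\Sigma$, choose one that minimizes
$$\omega(\boldsymbol\Sigma)=\sum_{\ell,a}\gamma_\ell\,v_a^\top(\kappa_\ell I-\boldsymbol B_\ell)\boldsymbol\Sigma_\ell v_a.$$
The family $\boldsymbol\Sigma_\ell'+\left(\begin{smallmatrix}E_\ell&E_\ell\\E_\ell&E_\ell\end{smallmatrix}\right)$ is also admissible, and the added matrix annihilates every $v_a$. Therefore $\omega(\boldsymbol\Sigma)\le\omega(\boldsymbol\Sigma')$. Summing (13) over the $v_a$ now gives
$$c_0\big(\|m-\bar m\|^2+\mathbb E\|V-\bar V\|^2\big)+\rho^{-1}\|t-\bar t\|_\gamma^2\le\langle\zeta-\bar\zeta,t-\bar t\rangle_\gamma.$$
The $f_\ell$ are $1$-Lipschitz, so the right side is at most $\|t-\bar t\|_\gamma^2+\delta\|t-\bar t\|_\gamma$. As $\rho<1$, all three distances are $\lesssim\delta$. The bound on $\Gamma-\bar\Gamma$ follows from $\|VV^\top-\bar V\bar V^\top\|_*\le\|V-\bar V\|(\|V\|+\|\bar V\|)$. ∎

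**Lemma B.3 (Decay of added noise).** *Let $J_\ell$ be random matrices bounded by a constant, with means $B_\ell$ satisfying $\|B_\ell\|\le\kappa_\ell$. Define $R$ by (6) and put $\Delta_\ell=\tau_\ell(R)$. Suppose that, almost surely,*

$$\|J_\ell y\|\le\rho^{-1/2}\|y+\Delta_\ell J_\ell y\|\quad\text{for all }y.\tag{16}$$

*Then the linear map*
$$(\mathcal LN)_\ell=\tau_\ell\Big(R\Big[\sum_{\ell'}\gamma_{\ell'}\mathbb E[J_{\ell'}N_{\ell'}J_{\ell'}^\top]\otimes C_{\ell'}\Big]R^\top\Big)$$
*preserves positive semidefinite families. On such families, $\sum_{j\ge0}\max_\ell\|(\mathcal L^jN)_\ell\|\lesssim\max_\ell\|N_\ell\|$.*

*Proof.* Take $x$, $J_\ell$ and $G_\ell\sim\mathcal N(0,N_\ell)$ independent, and put $\zeta_\ell=J_\ell G_\ell$. This configuration has $m=0$ and $\Sigma'=\mathcal LN\succeq0$. By (16), $\|\zeta_\ell\|\le\rho^{-1/2}\|t_\ell\|$, and therefore $\|G_\ell\|\lesssim\|t_\ell\|$.

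Let $\omega(N)=\sum_\ell\gamma_\ell\operatorname{Tr}((\kappa_\ell I-B_\ell)N_\ell)\ge0$. Summing (13) over the coordinate vectors gives
$$\sum_\ell\gamma_\ell\operatorname{Tr}N_\ell\lesssim(\rho^{-1}-\rho^{-1/2})\|t\|_\gamma^2\le\omega(N)-\omega(\mathcal LN).$$
Apply this to each $\mathcal L^jN$ and sum; the right sides telescope. Conclude with $\|(\mathcal LN)_\ell\|\lesssim\sum_{\ell'}\gamma_{\ell'}\operatorname{Tr}N_{\ell'}$. ∎

If $J=(I-D\Delta)^{-1}D$ with $\|D\|\le1$, then $Jy=D(y+\Delta Jy)$. In that case (16) holds with constant $1$.

### B.3 Proof of Theorem 4.6

**Existence.** The right sides of (7) define a continuous map $(m,\Sigma,\Delta)\mapsto(m',\Sigma',\Delta')$. It preserves the conditions $\Sigma_\ell\succeq0$ and $\|\Delta_\ell\|\le r_\ell$. Follow it by the radial retraction of $(m',\Sigma')$ onto a large ball. Brouwer's theorem gives a point with $\Delta=\Delta'$ and $(m,\Sigma)=s(m',\Sigma')$ for some $s\in(0,1]$.

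At this point $\zeta_\ell=\xi_\ell(\tilde z_\ell)=f_\ell(t_\ell)$ and $E_\ell\preceq0$. Summing (13) over the coordinate vectors gives
$$\rho^{-1}\|t\|_\gamma^2\le\langle f(t),t\rangle_\gamma\le\|t\|_\gamma^2+C\|t\|_\gamma.$$
So $\|\zeta\|_\gamma$, and with it $m'$, $\Sigma'$ and $\operatorname{Tr}\Gamma$, are bounded independently of the radius and of $n$. For a large enough radius, $s=1$.

**Uniqueness.** For two solutions, Lemma B.2 gives $m=\bar m$, $\Gamma=\bar\Gamma$ and $t_\ell=\bar t_\ell$ almost surely. In particular $\Sigma_\ell=\bar\Sigma_\ell$.

The Jacobians $J_\ell,\bar J_\ell$ in (3) are then built from the same $D=df_\ell(t_\ell)$. With $\Theta_\ell=\Delta_\ell-\bar\Delta_\ell$,
$$J_\ell-\bar J_\ell=J_\ell\Theta_\ell\bar J_\ell,\qquad\Theta_\ell=\tau_\ell\big(R(K-\bar K)\bar R\big).$$
These identities say that the family $\left(\begin{smallmatrix}0&\Theta_\ell\\\Theta_\ell^\top&0\end{smallmatrix}\right)$ is fixed by the map $\mathcal L$ associated with $\operatorname{diag}(J_\ell,\bar J_\ell^\top)$. This matrix has the form (3), with $\operatorname{diag}(D,D^\top)$ and $\operatorname{diag}(\Delta_\ell,\bar\Delta_\ell^\top)$, so Lemma B.3 applies. Thus $\mathcal L^j\to0$ on positive semidefinite families, and by linearity on symmetric ones. Hence $\Theta=0$.

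**The true statistics give a configuration with small excess.** Let $\Sigma_\ell$ be the covariance in Proposition 4.4, so that $\Sigma_\ell=n\tau_\ell(C_W)+O(1/n)$. Dropping the class index, take $G\sim\mathcal N(0,\Sigma)$ independent of $x$, and set
$$z=\tilde x^\top\mu_W+G,\qquad A=B^\circ-\mathbb E\,d\xi^\circ(z),\qquad\zeta=\xi^\circ(z)+AG,\qquad J=d\xi^\circ(z)+A.$$
This is a configuration with $B=\mathbb EJ=B^\circ$. By Proposition 4.4(ii),

$$\|A(\Sigma+\eta I)^{1/2}\|\lesssim\eta.\tag{17}$$

Apply Proposition 4.4(i) to the entries of $\xi^\circ\xi^{\circ\top}$ and to $u^\top\tilde x\,\xi^\circ$ for unit $u$, with $\xi^\circ$ evaluated at $\tilde x^\top\mu_W+y$. Together with (17) and Proposition 4.5, this shows that the configuration satisfies

$$m=\mu_W+O(\eta),\quad\Delta=\Delta^\circ+O(\eta),\quad\|\Gamma-C_W\|_*\lesssim\eta,\quad\|E\|\le C_1\eta.\tag{18}$$

The pair $(d\xi^\circ(z),\Delta^\circ)$ satisfies (16) with constant $1$, and hence $\|y+\Delta^\circ d\xi^\circ(z)y\|\ge\|y\|/2$. The pair $(J,\Delta)$ differs from it by $O(\sqrt\eta)$, so it satisfies (16) for large $n$.

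**Matching the excesses.** The covariances $\Sigma_\ell$ may be singular, as they are for the Softmax classifier. Changing them by $O(\eta)$ could then move $G$ by $\sqrt\eta$. We avoid this loss by adding noise and passing it through $\xi^\circ$ to first order.

By Lemma B.3, the family $N=\sum_{j\ge0}\mathcal L^j(C_1\eta I-E)$ is positive semidefinite and $O(\eta)$. With an independent $G'\sim\mathcal N(0,N)$, put
$$G^+=G+G',\qquad\zeta^+=\zeta+JG'.$$
This is a configuration with the same $B$, $m$ and $\Delta$, and with $M^+=M+\mathbb E[JNJ^\top]$. Hence $\|\Gamma^+-\Gamma\|_*\lesssim\eta$, and its excess is exactly
$$E+N-\mathcal LN=C_1\eta I.$$
Since $\|G'\|^2=O(\eta)$, Taylor's formula, (17) and (18) give
$$\zeta^+=\xi^\circ(z+G')+O(\eta),\qquad t^+=z+G'+\Delta^\circ\xi^\circ(z+G')+O(\eta).$$
By (3), its residual is $O(\eta)$.

**Conclusion.** Mark the solution of (7) by bars, and add noise to it in the same way, now with $A=0$ and $E=0$. This gives a second configuration with excess $C_1\eta I$ and residual $O(\eta)$. Lemma B.2 and (18) yield
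$$\|\mu_W-\bar m\|+\|C_W-\bar\Gamma\|_*\lesssim\eta.$$
In particular, $\|\Sigma_\ell-\bar\Sigma_\ell\|\lesssim\eta$.

Finally, let $h$ have bounded Hessian. Proposition 4.4(i) gives $\mathbb Eh(\tilde x^\top W)=\mathbb Eh(\tilde x^\top\mu_W+G)+O(\eta)$. The right side is Lipschitz in $\mu_W$ on bounded sets. It is also Lipschitz in the covariance of $G$, with derivative $\frac12\mathbb E\nabla^2h$. Replacing these two parameters by $\bar m$ and $\bar\Sigma_\ell$ completes the proof. ∎
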